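# Decreasing Wages without Collusion: A Best-Response Model of Ridesharing with Separately Set Fares and Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical ridesharing platforms competing for the same drivers ought to bid their profits away. Low wages alongside profitable platforms have therefore been read as a sign of collusion. We prove that both can result from myopic competition when each platform sets its fare and its driver pay with two separate algorithms.

In our model, demand is log-concave, fares are capped at the revenue-maximizing level, and the market tips to the platform offering drivers the highest income. The algorithms revise equally often and outbid the rival by a small common percentage. After each price war, one of the loser's two prices is redrawn uniformly among less generous values. If the pay floor is small, then from any starting point, pay in a duopoly falls at a geometric rate to the order of that floor. In the long run the platforms jointly keep at least 1/25 of the monopoly profit in expectation, and each is profitable on average.

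If losers occasionally reset pay to the floor, we also obtain a dichotomy for any fixed number of platforms and any fixed revision rates. As the floor and the increment vanish, drivers receive the competitive income when at least two platforms couple their prices, and nothing otherwise.

## 1. Introduction

A ridesharing platform buys trips from drivers and sells them to passengers. Drivers can switch applications in seconds, and passengers follow the available cars. A platform that treats its drivers slightly better than its rival should thus capture the market, and the resulting contest should hand the proceeds to the drivers. Reports of falling pay are hard to square with this reasoning. The explanation matters to policy makers, since it determines which remedy can work.

Koirala and Laine (2024a) posed this puzzle in a game where platforms move first, drivers second, and passengers last. They found that the market tips and that competition removes all profit. They concluded that a profitable duopoly requires collusion, most naturally an agreement to pay drivers the bare minimum.

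We ask whether the same observations can arise without agreements, threats, or driver inertia. Our starting point is that a platform has two prices, which need not be optimized together. Binns et al. (2025) document that Uber replaced its percentage commission in the UK with fares and pay that vary independently, and that pay was lower afterwards. This motivates a model in which one algorithm sets the fare and another sets the pay. Each maximizes its platform's current profit, taking all other prices as given.

Such a platform can drop out of a price war while pay is still low. Its fare algorithm may have cut the fare so far that no pay raise is affordable. A higher fare together with higher pay would win the market back, but neither change helps alone. A war can therefore end at many different wages. Our main result is that the wage at which wars end drifts down to the floor.

Our contributions concern a tipping market with log-concave demand, capped fares, a small pay floor, and a much smaller bidding increment. They are as follows:

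1. In a duopoly with equal revision rates and uniform redraws by the loser, pay falls geometrically to the order of the floor from every initial state (Theorem 1).
2. Under the same conditions, each platform's long-run average profit stays bounded away from zero as the floor vanishes (Theorem 2).
3. If losers occasionally reset pay to the floor, then for any fixed number of platforms, the drivers' limiting income is competitive when at least two platforms couple their prices, and zero otherwise (Theorem 3).

Section 2 reviews related work, section 3 gives the model, and section 4 proves the results. Section 5 discusses their scope and policy implications.

## 2. Literature Review

### 2.1 Ridesharing Duopoly

Intermediaries that compete for both inputs and customers were studied by Stahl (1988). For ridesharing, Bryan and Gans (2019) and Bai and Tang (2022) find that undifferentiated platforms with multi-homing users cannot both be profitable. Hu and Liu (2023) examine precommitment to a wage, a price, or a commission. Lian et al. (2022) study free-riding on a shared pool of drivers.

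Our work is closest to Koirala and Laine (2024a), from whom we take the market and the tipping property. Their platforms optimize both prices jointly, so our results are consistent with their zero-profit finding. We show that the inference from low wages and positive profits to collusion depends on that premise.

### 2.2 Collusion and Pricing Algorithms

Lefouili and Pinho (2020) analyze one-sided and two-sided cartels in repeated games. Chica et al. (2024) observe collusion among simulated learning platforms. In the simulations of Koirala and Laine (2024b), pay falls to cost when drivers respond slowly and is competitive when they respond quickly. Our drivers respond instantly.

With one price per firm, suitably chosen no-external-regret learners can sustain high prices, whereas stronger learning guarantees restore competition in the duopolies studied (Nadav and Piliouras, 2010; Maiti et al., 2026; Nisan and Zerah, 2026). We instead fix a simple outbidding rule and prove a non-competitive outcome from every starting point.

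### 2.3 Best-Response Dynamics

Undercutting followed by relenting is familiar from Edgeworth cycles (Maskin and Tirole, 1988) and myopic pricing agents (Kephart et al., 2000). The new element here is that the end point of the war itself moves.

The gap between joint and one-at-a-time optimality is classical in team theory (Radner, 1962). Chen et al. (2026) study decentralized pricing inside one firm, with divisions that have different objectives. Our separation of fast adjustment from rare perturbation follows Kandori et al. (1993), and selection through payoff-neutral changes follows Binmore and Samuelson (1999). The exponential drift method is standard (Hajek, 1982).

## 3. Model

There are $n\ge2$ platforms and a public transit option. Platforms post prices, drivers allocate themselves, and passengers choose last. We use the following notation.

- $g$: the driver's running cost per trip.
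- $f_i,\ w_i$: the fare and the driver pay of platform $i$, both net of $g$.
- $h>0$: the floor on net pay.
- $a_i,\ p_i$: the masses of drivers and passengers on platform $i$.
- $r^p,\ p_0$: the price of transit and its mass of passengers.
- $\lambda>0$: the weight on waiting costs.

### 3.1 Passenger's Problem

As in Koirala and Laine (2024a), passengers choose nonnegative masses summing to one, with $p_i=0$ if $a_i=0$, to minimize

$$\sum_{i=1}^n p_i\Big(g+f_i+\lambda\frac{p_i}{a_i}\Big)+p_0(r^p+\lambda p_0).$$

### 3.2 Driver's Problem

Drivers divide a fixed pool $A=\sum_i a_i>0$ to maximize their income $\sum_i w_ip_i$, anticipating the passengers' response. As in Koirala and Laine (2024b), the fixed pool replaces the original constraint that drivers may not outnumber passengers.

### 3.3 Platform's Problem

Let $Q(f)$ be the number of trips on a platform that has all the drivers and charges $f$, and let $R(f)=fQ(f)$. The *score* of platform $i$ is the income it offers, $s_i=w_iQ(f_i)$. The *level* of the market is $M=\max_i s_i$. The platform with the highest score is the *leader*, with ties broken by index. The others *trail*.

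**Assumption 1.** The leader serves the whole market and earns $R(f_i)-M$. Drivers earn $M$, and trailing platforms earn zero. Admissible offers satisfy
$$h\le w_i<f_i\le\bar f,$$
where $\bar f$ is the revenue-maximizing fare, so that $R'(\bar f)=0$. On $[0,\bar f]$, the function $Q$ is positive, continuously differentiable and log-concave, with $Q'<0$.

Lemma 1 derives this tipping rule, with linear $Q$, from the two problems above. Everything afterwards holds for any $Q$ in Assumption 1.

Write $R^*=R(\bar f)$. It bounds the monopoly profit from above. It is also the drivers' *competitive income*, which they receive when the fare is $\bar f$ and the whole margin is bid away.

Outside section 4.1 we count trips so that $Q(0)=1$. We call $z(f)=-\ln Q(f)$ the *slack* of a fare, since it measures how much further fare cuts could increase ridership. It is convex, with $z(0)=0$ and $z'(\bar f)=1/\bar f$. Putting $\kappa=z'(0)>0$ and $Z=z(\bar f)$, we have

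$$\kappa\le z'\le 1/\bar f,\qquad Z\le1,\qquad R(f)\ge R^*f/\bar f\ge R^*z(f). \tag{1}$$

In particular, $R$ is strictly increasing on $[0,\bar f]$, and $s_i\le w_i\le e\,s_i$.

### 3.4 Separate Algorithms and Price Wars

In the mathematical program network of Koirala and Laine, each platform is one node. We split it into two nodes with the same objective. A *decoupled* platform has a fare algorithm controlling $f_i$ and a pay algorithm controlling $w_i$.

A *coupled* platform charges $\bar f$ and has only a pay algorithm. This describes two arrangements:

- **Joint optimization.** At any given score, the fare $\bar f$ maximizes profit.
- **Percentage commission.** If the pay algorithm sets the share $\theta=w/f$, then the score $\theta R(f)$ and the profit $(1-\theta)R(f)$ both increase with $f$. Thus $\bar f$ is weakly dominant for a separate fare algorithm, which we assume uses it.

Exact best responses need not exist when the highest bid takes everything, so we introduce a bidding increment $\eta>0$. Write $\ell=\ln(1+\eta)$.

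**Definition 1 (Revision).** The *target* of platform $i$ is $b=(1+\eta)\max_{j\ne i}s_j$. When one of its algorithms revises, it picks the most profitable admissible value of its own price that gives $s_i\ge b$. If there is none, it keeps its price.

**Definition 2 (Wars and rounds).** In a *war*, one algorithm at a time revises, drawn independently according to fixed positive probabilities. The war ends when the market is *at rest*, meaning that no revision would change a price.

Round $0$ is a war from arbitrary admissible offers. In each later round, one trailing platform first changes to an admissible offer with no higher score, and a war follows. We write $M_t$, $w_{i,t}$ and $\pi_{i,t}$ for the level, pay and profit at the end of round $t$.

**Assumption 2.** The increment satisfies $\eta\le h^2$, and $h$ is sufficiently small given $Q$ and the other fixed parameters.

All terms $o(1)$ refer to $h\to0$, uniformly in $\eta$ and in the state.

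## 4. Equilibrium Analysis

### 4.1 Passenger's and Driver's Rational Choice

The two-platform version of the following tipping property is Theorem 1 of Koirala and Laine (2024a).

**Lemma 1.** *Let $v=2\lambda+r^p-g$. Suppose $A(r^p-g)<2\lambda$ and $0<w_i<f_i<v$ for all $i$. In the problems of sections 3.1 and 3.2,*
$$Q(f)=\frac{A(v-f)}{2\lambda(1+A)}.$$
*It is optimal for all drivers to join the leader, and uniquely so if its score is strictly highest.*

*Proof.* The passengers' problem is strictly convex. For a multiplier $\tau$, its solution is
$$p_i=\frac{a_i(\tau-g-f_i)_+}{2\lambda},\qquad p_0=\frac{(\tau-r^p)_+}{2\lambda}.$$
If $p_0=0$, the total mass would be at most $A(r^p-g)_+/(2\lambda)<1$. Hence $p_0>0$ and $\tau=r^p+2\lambda(1-P)$, where $P=\sum_{i\ge1}p_i$.

It follows that $p_i=a_iu_i$, where $u_i=(x_i-P)_+$ and $x_i=(v-f_i)/(2\lambda)>0$. This gives $P>0$, and taking $a_i=A$ gives the formula for $Q$.

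Let $\varphi(u)=u/(P+u)$, which is strictly concave. By Jensen's inequality,
$$\sum_i w_ip_i=\frac{1+A}{A}\sum_i s_ia_i\varphi(u_i)\le(1+A)\,M\,\varphi(P/A)=M.$$
Joining the leader attains $M$. Equality requires every platform with drivers to have $u_i=P/A$ and $s_i=M$. ∎

### 4.2 Platform's Rational Choice

We first check that the algorithms give up almost no current profit.

**Lemma 2.** *After a revision, no other admissible value of the revised price would increase profit by more than $\eta\max(R^*,1/\kappa)$.*

*Proof.* Profits are nonnegative, so consider an alternative that wins the market. If it is a pay, multiplying it by $1+\eta$ reaches the target and costs at most $\eta R^*$. If it is a fare, lowering it by $\ell/\kappa$ reaches the target by (1) and costs at most $\ell/\kappa$.

If the adjusted price is admissible, the revision does at least as well as that price. Otherwise the adjustment exhausts the margin, so the alternative earned no more than the stated bound. ∎

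Every state of rest is thus an $O(\eta)$-Nash equilibrium among the algorithms. A trailing algorithm is then indifferent, up to $O(\eta)$, among all its prices. The redraws studied below are therefore approximate best responses too.

We call a revision a *raise* if it increases the platform's score and a *cut* if it decreases it. A raise by the fare algorithm lowers the fare. The *size* of a move is the absolute change in $\ln s_i$.

**Lemma 3.**

1. *The pay algorithm can reach the target if and only if $R(f_i)>b$. The fare algorithm can do so if and only if $R(w_i)>b$. A raise lands exactly on the target.*
2. *A war consists of at most two cuts by the leader, followed by finitely many raises. Each raise after the first is made by a trailing platform and multiplies the level by $1+\eta$.*
3. *At rest, every trailing platform has $R(f_i)\le(1+\eta)M$, and the best trailing score is at least $M/(1+\eta)$.*

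*Proof.* As $w_i$ rises to $f_i$, the score approaches $R(f_i)$. As $f_i$ falls to $w_i$, it approaches $R(w_i)$. A winner's profit $R(f)-wQ(f)$ increases with $f$ and decreases with $w$. Each algorithm therefore picks the least generous price that meets the target. This proves part 1.

Only a platform strictly above its target can cut. A cut stops short of the target only by reaching $w=h$ or $f=\bar f$. Since $b>hQ(\bar f)$, these cannot both occur, so there are at most two successive cuts. For the same reason, a platform strictly above its target can always cut.

After a raise, the raiser is exactly at its target and all others are below theirs. Only raises by trailing platforms can follow. Since $M<R^*$, there are finitely many, which proves part 2.

At rest, no trailing pay algorithm can raise and the leader cannot cut. This is part 3. ∎

By part 2, the level during round $t$ never exceeds $\max(M_{t-1},M_t)$. Observing the market only at rest therefore hides no episodes of high pay.

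### 4.3 Decreasing Wages

In this subsection and the next, the same rules apply to the fare and to the pay.

**Assumption 3.** There are two decoupled platforms, and their four algorithms revise with equal probabilities. Each round $t\ge1$ begins with a fair coin selecting one algorithm of the trailing platform. It redraws its price uniformly among less generous values: the pay from $[h,w]$, or the fare from $[f,\bar f]$.

The key quantity is

$$y_i=\ln w_i+z(f_i)=\ln s_i+2z(f_i). \tag{2}$$

A raise by the pay algorithm increases $y_i$ by its size, while a raise by the fare algorithm decreases $y_i$ by its size. Cuts have the opposite effects. As a result, even a very long sequence of raises barely changes $y_i$.

**Lemma 4.** *Under Assumptions 1–3, suppose a raise has just occurred. Let $\Delta_i$ be the change in $y_i$ over the remainder of the war. Then $\Delta_i\to0$ in probability, uniformly in the state, and*
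$$\mathbb E\,e^{(\Delta_1+\Delta_2)/10}\le1+o(1).$$

*Proof.* The platforms alternate in making raises of size $2\ell$. The level stays in $[hQ(\bar f),R^*)$, so there are at most $\ln(\bar f/h)/\ell$ of these.

If the fare algorithm can raise, so can the pay algorithm, because $R(w_i)<R(f_i)$. In that case $y_i$ changes by $\pm2\ell$ with equal probabilities.

Call a raise *forced* if only the pay algorithm can make it. By Lemma 3, this requires $R(w_i)\le e^{2\ell}w_iQ(f_i)$, that is, $z(f_i)-z(w_i)\le2\ell$. By (1),
$$\ln(f_i/w_i)\le\frac{f_i-w_i}{h}\le\frac{2\ell}{\kappa h}\le\frac{2h}{\kappa}.$$
All later raises by $i$ are then forced as well, so $f_i$ stays fixed and $w_i$ stays below it. Forced raises thus contribute between $0$ and $2h/\kappa$ to $\Delta_i$.

Let $X$ be the contribution of unforced raises to $\Delta_1$, to $\Delta_2$, or to their sum. It is the final value of a martingale whose steps are zero or a fair $\pm2\ell$. Since $\cosh x\le e^{x^2/2}$, every real $\theta$ satisfies
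$$\mathbb E\,e^{\theta X}\le\exp\big(2\theta^2\ell\ln(\bar f/h)\big).$$
As $\ell\ln(\bar f/h)\to0$, both claims follow. ∎

**Theorem 1.** *Under Assumptions 1–3, there is an absolute constant $C$ such that, for all initial offers and all $t$,*
$$\mathbb E\Big[\max_i w_{i,t}^{1/5}\Big]\le C\big(0.995^{\,t}\,\bar f^{1/5}+h^{1/5}\big).$$
*In particular, for $t\ge40\ln(\bar f/h)$ and every $k\ge1$,*
$$\Pr\big(\max_i w_{i,t}>kh\big)\le 2Ck^{-1/5},\qquad \mathbb E\,M_t\le2C\bar f^{4/5}h^{1/5}.$$

*Proof.* Let $\Phi=y_1+y_2$ and $\Psi=e^{\Phi/10}$. At rest, (1), (2) and Lemma 3 give

$$e^{-\ell/10}M^{1/5}\le\Psi\le e^{2/5}M^{1/5}. \tag{3}$$

We show that $\Psi$ contracts in expectation unless pay is already near the floor.

Consider a round starting with leader $U$ and trailing platform $L$, and let $s_L$, $w_L$, $f_L$ denote values before the redraw. Suppose the redraw lowers the log score of $L$ by $d$. The gap $G$ between the two log scores then lies in $[d,d+\ell]$.

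Call the *opening* the redraw together with all moves up to and including the first raise, or up to rest if there is no raise. Let $D$ be the change in $\Phi$ over the opening. The redraw contributes $-d$ to $D$ if it changes the pay, and $+d$ if it changes the fare. We need two bounds on the other moves.

**(A)** *They always contribute at most $d+2\ell$.* If $G\le\ell$, there are no cuts and a raise has size at most $2\ell$. If $G>\ell$, cuts of total size $c\le G-\ell$ can be followed only by a raise by $L$ of size $G-c+\ell$. The sizes sum to at most $G+\ell\le d+2\ell$.

**(B)** *They contribute at most $-d+4\ell$ if $d\le\ell$, or if $s_Le^{-d}\ge h$ and the pay algorithm of $U$ moves first.* For $d\le\ell$ this follows from (A). Otherwise $U$ is above its target, and that target is at least $h$. Its pay algorithm can therefore cut all the way to the target. This contributes $-(G-\ell)\le-d+\ell$, and a subsequent raise has size $2\ell$.

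Now assume $s_L\ge500h$.

**CASE I: the pay is redrawn.** By (A), $D\le2\ell$. The fare and the target of $L$ are unchanged, so by Lemma 3 neither of its algorithms can move first. At most two algorithms can move. By (B), whenever $e^{-d}\ge1/500$, we have $D\le-2d+4\ell$ with conditional probability at least $1/2$.

The variable $e^{-d}$ is uniform on $[h/w_L,1]$, and $h/w_L\le1/500$. Hence
$$e^{-2\ell/5}\,\mathbb E\,e^{D/10}\le1-\frac12\int_{1/500}^1(1-x^{1/5})\,dx\le\frac{11}{12}+\frac1{1000}<0.9177.$$

**CASE II: the fare is redrawn.** Write the new fare as $f_L+V(\bar f-f_L)$, with $V$ uniform on $[0,1]$. By (1), $d\le V\le 1$, so $s_Le^{-d}\ge h$. By (A), $D\le2V+2\ell$.

The fare algorithm of $L$ cannot move first, since $R(w_L)<R(f_L)\le b$. At most three algorithms can move, so (B) gives $D\le4\ell$ with conditional probability at least $1/3$. Hence
$$e^{-2\ell/5}\,\mathbb E\,e^{D/10}\le\frac13+\frac23\int_0^1e^{x/5}\,dx<1.0714.$$

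The two cases are equally likely, and the average of the two bounds is below $0.9946$. Lemma 4 controls the remainder of the round. For small $h$, the expected value of $\Psi$ at the end of the round is therefore at most $0.995$ times its initial value.

If instead $s_L<500h$, then $\Psi=O(h^{1/5})$ by (3), and (A) gives $D\le2+2\ell$ for either redraw. Using Lemma 4 again, we obtain for every state
$$\mathbb E[\Psi_{t+1}\mid\text{state at }t]\le0.995\,\Psi_t+C'h^{1/5},$$
with $C'$ absolute.

Iterating, and using (3), $M_0\le\bar f$ and $w_i\le eM$, proves the first claim. For $t\ge40\ln(\bar f/h)$ we have $0.995^t\bar f^{1/5}\le h^{1/5}$. The other claims follow from Markov's inequality and $M\le\max_iw_i\le\bar f$. ∎

### 4.4 A Profitable Duopoly

Low pay would not help the platforms if fares always collapsed along with it. We now show that they do not. A war drains the two slacks almost equally, so the winner keeps their difference.

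**Lemma 5.** *Let Assumptions 1–3 hold. Fix $0<\varepsilon\le1/100$ and put $\delta=\varepsilon R^*/32$. Suppose a round starts with $M\le\delta$, the leader has slack $z_U$, and the trailing platform redraws its fare to a slack $\zeta\ge\varepsilon$. For $h$ small given $\varepsilon$, with probability at least $1/3-\varepsilon$:*

- *the round ends at a level at most $8M$; and*
- *the former trailing platform and the former leader end with slacks within $\varepsilon$ of $(\zeta-z_U)_+$ and $(z_U-\zeta)_+$, respectively.*

*Proof.* By (1), the new fare has revenue at least $\varepsilon R^*>(1+\eta)M$. The trailing pay algorithm can therefore raise. As in Case II, it moves first with probability at least $1/3$. By Lemma 4, with conditional probability $1-o(1)$ we then have $|\Delta_i|\le\varepsilon/4$ for both platforms.

On this event, (2) bounds each final log score by $\ln M+\ell+2+\varepsilon/4\le\ln(8M)$.

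The log scores are within $\ell$ of each other both after the first raise and at rest. By (2), the difference of the slacks changes by at most $\varepsilon/4+\ell\le\varepsilon/2$. By Lemma 3 and (1), the smaller final slack is at most $16\delta/R^*=\varepsilon/2$. The claim follows from the identity $x=(x-x')_++\min(x,x')$. ∎

**Theorem 2.** *Under Assumptions 1–3, there is $c>0$, depending only on $Q$, such that for all initial offers*
$$\liminf_{t\to\infty}\mathbb E[\pi_{1,t}+\pi_{2,t}]\ge\frac{R^*}{25},\qquad \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\pi_{i,t}\ge c\quad(i=1,2).$$

*Proof.* By Lemma 3, at rest both platforms satisfy

$$\pi_i\ge R(f_i)-2M. \tag{4}$$

By Theorem 1, for every fixed $\delta>0$,

$$\liminf_{t\to\infty}\Pr(M_t\le\delta)=1-o(1). \tag{5}$$

**Total profit.** Take $\varepsilon$ and $\delta$ as in Lemma 5. Suppose $M_t\le\delta$ and the leader's fare is $x\bar f$. With probability $1/2$, the trailing fare is redrawn to some $u\bar f$. On $[\varepsilon/(\kappa\bar f),1]$, the variable $u$ has density at least one and the new slack is at least $\varepsilon$.

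Since $z$ is convex and $z(0)=0$,
$$|z(u\bar f)-z(x\bar f)|\ge z(|u-x|\bar f).$$
On the event of Lemma 5, some platform thus ends with a fare of at least $|u-x|\bar f-\varepsilon/\kappa$. By (1) and (4), it earns at least $R^*|u-x|-O(\varepsilon)$.

Profits are nonnegative and $\int_0^1|u-x|\,du\ge1/4$. The expected total profit in round $t+1$ is therefore at least
$$\frac12\cdot\frac13\cdot\frac{R^*}{4}-O(\varepsilon)=\frac{R^*}{24}-O(\varepsilon).$$
Choosing $\varepsilon$ small and then applying (5) proves the first claim.

**Individual profits.** Take $\varepsilon=Z/100$ and suppose $M_t\le\delta/8^4$. Lemma 5 can then be applied in four successive rounds. On its events, the trailing slack at rest is always at most $2\delta/R^*<\varepsilon$. We use two kinds of step.

- If $z_U\le2Z/3$, consider a redraw with $\zeta\in[11Z/12,Z]$. The trailing platform ends with slack at least $Z/5$. It is then the leader and earns at least $ZR^*/6$, by (1) and (4).
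- If $z_U>2Z/3$, consider a redraw with $\zeta\in[Z/2,7Z/12]$. The leader ends with slack between $Z/12-\varepsilon$ and $Z/2+\varepsilon$. It remains the leader, and the first kind of step applies next.

By (1), each of these intervals corresponds to a range of fares of length at least $Z\bar f/12$. Each step therefore has probability at least $\frac12\cdot\frac Z{12}\cdot(\frac13-\varepsilon)\ge Z/100$.

With probability at least $(Z/100)^4$, the lead thus changes twice within four rounds, and each platform earns at least $ZR^*/6$ once. Averaging over blocks of four rounds and using (5) proves the second claim. ∎

The duopoly is profitable over time rather than at each instant. One platform serves the market at any moment, and the lead changes hands.

### 4.5 Many Platforms and Percentage Commissions

We now drop Assumption 3. There may be any number of platforms, coupled or decoupled. The revision probabilities may be unequal, and $q>0$ denotes the smallest of them. We first show that a single war is unlikely to raise drivers' income by more than a constant factor.

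**Lemma 6.** *Let Assumptions 1 and 2 hold, with at most one coupled platform, and put $K=4e^{6/q^2}$. A war starting from any offers at level $M$ ends at a level at most $KM$, except with probability at most $ne^{-1/(4h^2)}$.*

*Proof.* The first raise produces a level at most $(1+\eta)M$. Group the later raises into consecutive blocks of three, and fix a decoupled platform $i$. Call a block starting at level $m$ *successful* if at least one of the following holds:

1. the war ends before the block is complete;
2. $R(f_i)\le3m$ at the start of the block;
3. the fare algorithm of $i$ raises during the block.

Each block is successful with conditional probability at least $q^2$. To see this, suppose $R(f_i)>3m$. Either $i$ already leads, or its pay algorithm makes the next raise with probability at least $q$. In both cases it then leads with a score of at most $(1+\eta)m<R(f_i)/2$. Hence $w_i<f_i/2$, and
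$$z(f_i)-z(w_i)\ge\kappa h>2\ell.$$
If the war continues, a rival raises next. By this inequality and Lemma 3, the fare algorithm of $i$ can answer. It makes the following raise with probability at least $q$.

Among the first $B=\lceil2/(q^2\ell)\rceil$ blocks, the number of successes therefore dominates a binomial variable with mean at least $2/\ell$. By the Chernoff bound, it exceeds $1/\ell$ except with probability at most $e^{-1/(4\ell)}\le e^{-1/(4h^2)}$.

Fares never rise after the first raise, and each occurrence of event 3 lowers $z(f_i)\le1$ by at least $2\ell$. Event 3 can thus occur at most $1/(2\ell)$ times. So event 1 or 2 occurs within the first $B$ blocks, during which the level is at most $e^{6/q^2+4\ell}M$. Since $s_i<R(f_i)$, the final score of $i$ is at most $3e^{6/q^2+4\ell}M$.

Take a union bound over $i$. If there are fewer than two raises, the claim is immediate. Otherwise the last two raisers are distinct, and one of them is decoupled. The final level is at most $e^\ell$ times its score, hence at most $KM$. ∎

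**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the changes that begin the rounds follow any history-dependent random rule allowed by Definition 2.*

1. *If at least two platforms are coupled, then $M_t\ge R^*/(1+\eta)$ in every round, and total profit is at most $\eta R^*$.*
2. *Suppose at most one platform is coupled. Suppose also that, given any history, each trailing platform has probability at least $\rho>0$ of beginning the next round by resetting its pay to $h$ at an unchanged fare. Then there are $\alpha,C>0$, depending only on $n,q,\rho$ and $Q$, such that for all initial offers*
$$\mathbb E\,M_t\le Ch^\alpha\qquad\text{whenever }t\ge C\ln(1/h).$$

*Proof.* In part 1, some coupled platform trails at rest. Lemma 3 gives $R^*\le(1+\eta)M_t$, and total profit is at most $R^*-M_t$.

For part 2, start at rest with leader $U$, and let $L$ have the best trailing score. Consider the following sequence, which takes $n-1$ rounds.

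First, the $n-2$ trailing platforms other than $L$ reset their pay, one per round. These resets change no target and no fare, so by Lemma 3 the market stays at rest. Then $L$ resets its pay, after which every trailing score is at most $h$. Finally, the pay algorithm of $U$ is the first to revise. Whether or not it can reach its target, the level is then at most $(1+\eta)h\le2h$.

This sequence has conditional probability at least $\rho^{n-1}q$. Let $J$ be the largest integer with $K^{(n-1)J}\le h^{-1/2}$, and put $N=(n-1)J$. For $t\ge N$, divide the last $N$ rounds into $J$ groups of $n-1$. The probability that the sequence occurs in no group is at most $(1-\rho^{n-1}q)^J$.

After its first occurrence, apply Lemma 6 to the remainder of that war and to each later war. There are at most $N$ applications, and the changes that begin the rounds never increase the level. If no application fails, then $M_t\le2hK^N\le2\sqrt h$. Therefore
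$$\mathbb E\,M_t\le2\sqrt h+R^*\Big((1-\rho^{n-1}q)^J+Nne^{-1/(4h^2)}\Big).$$
Since $J$ and $N$ are of order $\ln(1/h)$, the claim follows. ∎

## 5. Conclusion

We have shown that falling wages and lasting profits can occur together in a tipping ridesharing market without collusion. The platforms are identical, drivers switch instantly, and every algorithm nearly maximizes current profit using only current prices. When fare and pay are optimized separately, price wars fail to recover the ground that drivers lose between them.

The results depend on the stated adjustment process. The algorithms are myopic, share one increment measured in drivers' income, and respect the fare cap. A loser moves only after a war has ended, and never experiments with a more generous offer. We have not treated forward-looking algorithms or an elastic pool of drivers. The bounds concern small floors and are not calibrated forecasts.

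### 5.1 Managerial Implication

Three lessons follow within the model.

First, low pay and positive profits do not by themselves establish collusion. An investigation looking for agreements or punishments would find neither.

Second, a small pay floor matters even when it is not binding, since Theorem 1 shows that it sets the scale of long-run pay. This supports the minimum wage recommended by Koirala and Laine (2024a).

Third, there is another remedy. Requiring pay to be quoted as running cost plus a share of the remaining fare makes the revenue-maximizing fare dominant. By Theorem 3, competition between any two platforms that price this way restores the drivers' competitive income. The regulator need not choose the share or estimate demand. Passengers bear part of the cost, because the fare returns to $\bar f$.
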